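# Solving a Random Deep Equilibrium Model Takes $\Theta(\log(1/\varepsilon))$ Matrix–Vector Products Below the Edge of Chaos and $\Theta(\varepsilon^{-2/3})$ Above It

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium model (DEQ) defines its features by a fixed-point equation, and its cost is the number of times a solver must apply the weight matrix. We determine this number for wide DEQs with Gaussian weights and a bounded smooth activation, over all adaptive solvers with unlimited side computation. The answer depends on one scalar, the mean squared gain $\chi$.

If $\chi<1$, reaching residual $\varepsilon$ takes $(2+o(1))\log(1/\varepsilon)/\log(1/\chi)$ products, and plain fixed-point iteration is optimal. If $\chi>1$, every solver that only evaluates the layer, including those of Anderson and Broyden, stalls at a constant residual until the number of evaluations is proportional to the width. When products with the transposed matrix are also allowed, the cost is again independent of the width, and we prove that it is $\Theta(\varepsilon^{-2/3})$. The optimal solver is an explicit network whose activations are derived from that of the DEQ by curve-shortening flow.

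## 1. Introduction

A deep equilibrium model replaces a stack of layers by a single layer and uses a fixed point of that layer to represent the input (Bai et al., 2019). This saves memory, but every input now requires the solution of a large nonlinear system. Much of the work on DEQs tries to reduce this cost, through extrapolation and quasi-Newton methods (Anderson, 1965; Broyden, 1965), regularization (Bai et al., 2021), or distillation (Lin et al., 2026).

Ling et al. (2024) asked whether an equivalent explicit network can avoid the cost altogether. For contractive DEQs with random weights and Gaussian mixture data, they constructed shallow networks that reproduce the infinite-width kernel matrices. Matching a kernel does not compute the equilibrium, however, and contraction covers only small weights. Two questions remain:

- *How many explicit layers are needed to solve the equilibrium equation to a given accuracy?*
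- *What happens when the weights are too large for fixed-point iteration to converge?*

We answer both by counting products with the weight matrix and allowing arbitrary computation between them. A product with the matrix is a *forward query*, and a product with its transpose is a *backward query*. For width $m$ and small residual $\varepsilon$, the optimal number of queries is as follows.

| Gain | Forward queries only | Forward and backward queries |
|---|---|---|
| $\chi<1$ | $(2+o(1))\frac{\log(1/\varepsilon)}{\log(1/\chi)}$ | $(2+o(1))\frac{\log(1/\varepsilon)}{\log(1/\chi)}$ |
| $\chi=1$ | $\Theta(\varepsilon^{-2/3})$ | $O(\varepsilon^{-2/3})$ |
| $\chi>1$ | $\Theta(m)$ | $\Theta(\varepsilon^{-2/3})$ |

### 1.1. Our Contributions

1. Theorem 3.1 shows that for $\chi<1$ no solver improves on fixed-point iteration, even in the leading constant.
2. Theorem 3.2 shows that forward solvers lose their width-independent cost exactly when $\chi$ exceeds $1$.
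3. Theorem 3.3, our main result, gives matching upper and lower bounds of order $\varepsilon^{-2/3}$ for every $\chi>1$. The exponent is the same for all admissible activations and weight scales.

### 1.2. Related Works

**Random DEQs.** The threshold $\chi=1$ is the edge of chaos of random networks (Sompolinsky et al., 1988; Poole et al., 2016). Agarwala & Schoenholz (2022) identify it, under a freeness hypothesis, as the stability threshold of a DEQ. Kac–Rice computations count the equilibria in the chaotic phase (Wainrib & Touboul, 2013; arXiv:2612.43803), and Proposition B.1 uses a smoothed count of this kind. Sussillo & Barak (2013) find unstable equilibria numerically by minimizing the residual. These works do not determine the cost of solving the equation.

**Oracle complexity.** Worst-case bounds are known for Brouwer fixed points (Hirsch et al., 1989) and for contractions (Park & Ryu, 2022). For linear problems there are average-case optimal methods (Domingo-Enrich et al., 2021) and lower bounds against adaptive queries (Simchowitz et al., 2018; Braverman et al., 2020). Dereziński et al. (2026) separate linear solvers with and without the transpose in the worst case. We are not aware of an earlier tight query bound for the random nonlinear equation studied here.

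**Message passing.** Our solver builds on incremental approximate message passing and its description by stochastic control (Montanari, 2019; El Alaoui et al., 2021; Montanari & Zhou, 2024). Montanari & Subag (2023) apply related algorithms to systems of random equations. The link between controlled diffusions and curvature flow is due to Buckdahn et al. (2001) and Soner & Touzi (2003). The additional step that yields the optimal rate is a correction that uses the curvature of the activation to let the increments shrink.

## 2. Preliminaries

**Notations.** For $v,w\in\mathbb R^m$ we use the normalized inner product $\langle v,w\rangle=v^\top w/m$ and norm $|v|=\langle v,v\rangle^{1/2}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Scalar functions act entrywise, and $\xi,\xi'$ are independent standard Gaussians.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(m)}$. The implied rate may depend on every fixed parameter, including $\varepsilon$, but not on the solver. The positive constants $c,C$ do not depend on $m$, $\varepsilon$ or the solver.

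**Definition 2.1 (DEQ).** For an input $x\in\mathbb R^p$ and weights $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times p}$, the equilibrium equation is
$$z=m^{-1/2}\phi(\sigma_aAz+\sigma_bBx),\qquad \sigma_a,\sigma_b>0.$$
Set $W=A/\sqrt m$, $f=\sigma_a\phi$ and $b=\sigma_bBx$. The pre-activation then solves $u=Wf(u)+b$, and we measure accuracy by the residual
$$R(u)=|u-Wf(u)-b|. \tag{1}$$

Using the Euclidean residual in $z$ instead changes only constant factors and adds at most one query.

**Assumption 2.2 (Weights and input).** The entries of $A$ and $B$ are independent standard Gaussians, independent of $x$. The number $s=\sigma_b\|x\|>0$ is fixed, so that $b\sim\mathcal N(0,s^2I)$.

Changing $s$ by $o(1)$ changes residuals by $o(1)$. Our complexity estimates therefore also apply to the Gaussian mixtures of Ling et al. (2024), for which $\|x\|$ converges to a positive constant.

**Assumption 2.3 (Activation).** The function $\phi$ is smooth and nonconstant, and $\phi$ and each of its derivatives are bounded.

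**Assumption 2.4 (Variance equation).** The function $\varsigma\mapsto s^2+\mathbb E f(\sqrt\varsigma\,\xi)^2-\varsigma$ has exactly one zero $\tau_*^2$, and this zero is simple.

The *mean squared gain* is
$$\chi=\mathbb E f'(\tau_*\xi)^2=\sigma_a^2\,\mathbb E\phi'(\tau_*\xi)^2. \tag{2}$$

**Definition 2.5 (Solver).** A solver is a randomized procedure that is given $f$ and $b$, makes adaptive queries $v\mapsto Wv$ or $v\mapsto W^\top v$, and outputs $u\in\mathbb R^m$. It may perform any measurable computation between queries.

We let $N(\varepsilon)$ be the least $n$ for which some sequence of $n$-query solvers satisfies $\mathbb P(R(u)\le\varepsilon)\to1$ as $m\to\infty$. We define $N^{\to}(\varepsilon)$ in the same way for *forward solvers*, which never query $W^\top$.

**Remark 2.6 (On the solver class).** A layer evaluation or a Jacobian–vector product costs one forward query. Thus damped iteration, Anderson acceleration, Broyden's method and Newton–GMRES are forward solvers. A vector–Jacobian product costs one backward query. An explicit network that applies $W$ or $W^\top$ a total of $n$ times is an $n$-query solver, whatever its activations and skip connections, provided its other parameters do not depend on $W$.

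## 3. Main Results

Section 3.1 states the query complexity in each phase. Section 3.2 describes the explicit network that attains it in the chaotic phase. Assumptions 2.2–2.4 are in force throughout.

### 3.1. Query Complexity of Random DEQs

**Theorem 3.1 (Ordered phase).** *If $\chi<1$, then as $\varepsilon\to0$ both $N(\varepsilon)$ and $N^\to(\varepsilon)$ equal*
$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\chi)}.$$
*This is attained by the iteration $u_{j+1}=Wf(u_j)+b$, started from an independent $u_0\sim\mathcal N(0,\tau_*^2I)$.*

The contraction condition of Ling et al. (2024) implies $\chi<1/4$, so it lies within this phase.

**Theorem 3.2 (Forward solvers at and beyond the edge).**

1. *If $\chi=1$, then $N^\to(\varepsilon)=\Theta(\varepsilon^{-2/3})$.*
2. *If $\chi>1$, there are $c,\varepsilon_0>0$ such that every forward solver with at most $cm$ queries has $R(u)>\varepsilon_0$ w.o.p.*

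The second bound has the right order, since $m$ queries reveal $W$ and an equilibrium exists by Brouwer's theorem. At $\chi=1$, the iteration of Theorem 3.1 needs $\Theta(\varepsilon^{-2})$ steps, so acceleration is possible there.

**Theorem 3.3 (Chaotic phase).** *If $\chi>1$, there are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*
$$c\,\varepsilon^{-2/3}\le N(\varepsilon)\le C\,\varepsilon^{-2/3}.$$
*Moreover, every solver with fewer than $c\,\varepsilon^{-2/3}$ queries has $R(u)>\varepsilon$ w.o.p.*

The lower bounds are proved in Appendices B and C, and the upper bounds in Appendix D.

**Remark 3.4 (Origin of the exponent).** For the final output $u$, let $\iota_j$ be the distance from $f(u)$ to the span of the forward queries made by step $j$. When $\chi>1$, we prove
$$\iota_{j+1}^2\ge\iota_j^2-C(\iota_j^4+\varepsilon\iota_j+\varepsilon^2).$$
To leading order, a query makes no progress. What remains comes from the curvature of the activation, through $\iota_j^4$, and from the tolerance, through $\varepsilon\iota_j$. These terms balance at $\iota_j=\varepsilon^{1/3}$, and reaching that scale takes order $\varepsilon^{-2/3}$ steps.

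### 3.2. Designing Optimal Explicit Networks via Curvature Flow

The solver of Theorem 3.3 alternates products with $W$ and $W^\top$. Between products it orthogonalizes and applies randomized coordinatewise maps that do not depend on $m$. These maps are designed in three steps.

1. Evolve the activation by
$$\partial_S\Phi=\frac{\Phi_{yy}}{2(1+\mu\Phi_y^2)},\qquad\Phi(0,\cdot)=f. \tag{3}$$
For $\mu>0$ this is curve-shortening flow of the graph of $\sqrt\mu\,\Phi$. For $\mu=0$ it is the heat equation.
2. Let each neuron diffuse along the curve while the flow is traversed in reverse, so that it ends on the graph of $f$. The answers to the queries supply the noise. Tune $\mu$ over time so that they supply as much variance as the diffusion consumes.
3. Near the end, adjust each neuron's speed according to the local curvature. With time $r$ remaining, this creates a variance surplus of order $r^2$, which permits a step of that length.

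**Example 3.5 (DEQ with Tanh activation).** For $\phi=\tanh$, the function in Assumption 2.4 is concave, positive at $0$ and eventually negative. The assumption therefore holds for all $\sigma_a,s>0$. If $\sigma_a\le1$, then $\chi<1$. Since $\tau_*^2\le s^2+\sigma_a^2$, we also have $\chi\to\infty$ as $\sigma_a\to\infty$. Hence all three regimes occur.

## 4. Conclusion

The edge of chaos is a sharp threshold for the cost of solving a random DEQ. Below it, unrolling the layer is optimal. Above it, backward queries are necessary for any width-independent cost, and the optimal explicit depth is $\Theta(\varepsilon^{-2/3})$.

Our results concern the residual at fixed $\varepsilon$ as $m\to\infty$. In the chaotic phase they do not bound the distance to a particular equilibrium. They do not cover ReLU, trained weights, or solvers trained in advance on the given $W$. The matching lower bound at $\chi=1$ with backward queries remains open.

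# Supplementary Material

## A. Preliminaries

Put $L=\max(1,\sup|f|,\sup|f'|)$ and $\chi(u)=|f'(u)|^2$. We use throughout that $\|W\|\le3$ and $|b|\le2s$ w.o.p.

**Some quantities.** Given an $n$-query solver with output $u$, append $f(u)$ as a forward query numbered $n+1$. We use the following notation.

- $\mathcal H_j$ is generated by $b$, the solver's randomness and the first $j$ answers.
- $V_j$ is the span of the forward queries among the first $j$ queries, and $\Pi_j$ is the projection onto it.
- $Q_j$ is the projection onto the span of the backward queries among the first $j$.
- $\iota_j=|\Pi_j^\perp f(u)|$.

The space $V_{j+1}$ is $\mathcal H_j$-measurable, and $L\ge\iota_0\ge\dots\ge\iota_{n+1}=0$. Also $|f(b)|\le\iota_0+L(R(u)+3\iota_0)$. Hence there is $c_*>0$ such that, w.o.p.,
$$R(u)\le c_*\quad\Longrightarrow\quad\iota_0\ge c_*. \tag{4}$$

**Lemma A.1 (Gaussian conditioning; cf. Bolthausen, 2014).** *On an enlarged probability space there is a copy $\widetilde W$ of $W$, independent of $\mathcal H_j$, such that $Q_j^\perp W\Pi_j^\perp=Q_j^\perp\widetilde W\Pi_j^\perp$.*

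Indeed, each query reveals at most one row or column of the unexposed block, in an orthonormal basis determined by the past. The rest of the block remains Gaussian and can be completed by fresh entries.

**Lemma A.2 (Gordon, 1985; see Thrampoulidis et al., 2015).** *Let $x,y$ be continuous maps from a compact set $\mathcal S$ to $\mathbb R^m$, and let $g,h\sim\mathcal N(0,I)$ be independent. For every $r$,*
$$\mathbb P\Big(\min_{\mathcal S}|y-Wx|\le r\Big)\le2\,\mathbb P\Big(\min_{\mathcal S}\big\{\big|y-|x|g\big|-\langle h,x\rangle\big\}\le r\Big).$$

This direction of the comparison requires no convexity.

**Lemma A.3 (The flow).** *Let $\mu\in[0,1]$, and suppose the initial datum and all its derivatives are bounded. Then the equation in (3) has a unique solution whose derivatives of every order, including order zero, are bounded on bounded time intervals. The bounds are uniform in $\mu$, and $\sup|\Phi|$ and $\sup|\Phi_y|$ do not increase. The solution and its derivatives depend continuously, locally uniformly, on $\mu$ and the datum.*

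The equation has divergence form and is uniformly parabolic for bounded slopes. The lemma thus follows from the maximum principle, Ladyzhenskaya et al. (1968, Theorem V.8.1) and Schauder estimates. Continuity follows from uniqueness and the Arzelà–Ascoli theorem.

Finally, for $0\le r\le\tau^2$ define
$$\mathcal V_\tau(r)=\mathbb E\operatorname{Var}\big(f(\sqrt{\tau^2-r}\,\xi+\sqrt r\,\xi')\mid\xi\big)=\sum_{k\ge1}\hat f_k^2\big[1-(1-r/\tau^2)^k\big],$$
where the $\hat f_k$ are the orthonormal Hermite coefficients of $f(\tau\,\cdot)$. This function is increasing, and its slope at $0$ is $\chi_\tau=\mathbb Ef'(\tau\xi)^2$. Moreover, $-\mathcal V_\tau''$ is nonnegative and nonincreasing, with value $\mathbb Ef''(\tau\xi)^2>0$ at $0$. For $\tau$ in a compact subset of $(0,\infty)$, it follows that
$$\chi_\tau r-Cr^2\le\mathcal V_\tau(r)\le\chi_\tau r-cr^2. \tag{5}$$

## B. Proof of the Lower Bounds in Theorems 3.1 and 3.3

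### B.1. The gain at an approximate equilibrium

A solver might try to steer toward a point where the gain is unusually small. We first show that there is no such point.

**Proposition B.1.** *For every $\delta>0$ there are $\Delta,\varepsilon_1>0$ such that, w.o.p., every $u$ with $R(u)\le\varepsilon_1$ satisfies $\chi(u)>1+\Delta$ or $|\chi(u)-\chi|\le\delta$.*

*Proof.* **A first moment.** Let $\pi_\varsigma$ be the density of $\mathcal N(0,\varsigma I)$, and put
$$\mathcal A=\{v:|\chi(v)-\chi|\ge\delta/2\},\qquad I_\eta=\int_{\mathcal A}\pi_{\eta^2}(v-Wf(v)-b)\,dv.$$
Then $\mathbb EI_\eta=\int_{\mathcal A}\pi_{\varsigma(v)}(v)\,dv$, where $\varsigma(v)=|f(v)|^2+s^2+\eta^2$. Round $\varsigma(v)$ up to a number $\hat\varsigma$ of the form $s^2(1+1/m)^k$. There are $O(m)$ possible values, and $\pi_{\varsigma(v)}\le\sqrt e\,\pi_{\hat\varsigma}$.

By Assumption 2.4, there is $\delta'>0$ such that
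$$|s^2+\mathbb Ef(\sqrt{\hat\varsigma}\xi)^2-\hat\varsigma|\le2\delta'\quad\Longrightarrow\quad|\mathbb Ef'(\sqrt{\hat\varsigma}\xi)^2-\chi|\le\delta/4.$$
Let $\eta^2\le\delta'/2$ and let $m$ be large. If $v\in\mathcal A$ rounds to $\hat\varsigma$, then either $|f(v)|^2$ is at least $\delta'$ away from its mean under $\pi_{\hat\varsigma}$, or $\chi(v)$ is at least $\delta/4$ away from its mean. Hoeffding's inequality gives $\mathbb EI_\eta\le e^{-c_0m}$, with $c_0>0$ independent of $\eta$. Thus $I_\eta\le e^{-c_0m/2}$ w.o.p. Set $\Delta=c_0/8$.

**A uniform determinant bound.** Let $D$ be deterministic and diagonal, with $\|D\|\le L$ and $\operatorname{tr}D^2/m\le1+\Delta$. Put $J=I-WD$.

A minor $\det J_{E,F}$ is a signed sum, over $U\subset E\cap F$, of the minors $\det(WD)_{E\setminus U,F\setminus U}$. These terms are orthogonal in $L^2$. A term of size $j$ has second moment $j!\,m^{-j}\prod_{i\in F\setminus U}D_{ii}^2$. Hence $\mathbb E(\det J_{E,F})^2\le\sum_{j\le m}(1+\Delta)^j$. The Cauchy–Binet formula gives
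$$\mathbb E\det(J^\top J+\Delta^2I)\le(m+1)(1+\Delta)^m\sum_k\binom mk^2\Delta^{2k}\le(m+1)(1+\Delta)^{3m}.$$

The logarithm of this determinant is $(L/\Delta)$-Lipschitz in the standard Gaussian matrix $A$. It therefore exceeds its mean by $\Delta m/2$ with probability $e^{-\Omega(m^2)}$. Take a union bound over a $\Delta^2/3$-net of the admissible $D$ in spectral norm, which has size $e^{O(m)}$. Passing to the net changes the logarithm by at most $\Delta m$. We conclude that, w.o.p., for all admissible $D$ simultaneously,
$$\det(J^\top J+\Delta^2I)\le e^{5\Delta m}. \tag{6}$$

**One exceptional point gives a large integral.** Suppose that $R(u)\le\eta^2$, $\chi(u)\le1+\Delta$ and $|\chi(u)-\chi|>\delta$. Take $D=\operatorname{diag}f'(u)$ and $M=(J^\top J+\Delta^2I)^{-1/2}$, so that $\|M\|\le1/\Delta$ and $\|JM\|\le1$. The set
$$\mathcal W=\Big\{w:|w|\le2,\ \sum_i(Mw)_i^4\le9m/\Delta^4\Big\}$$
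has standard Gaussian measure at least $1/2$.

For $w\in\mathcal W$ and $v=u+\eta Mw$, Taylor's formula gives $R(v)\le\eta|w|+\eta^2+C\eta^2/\Delta^2$. If $\eta$ is a small enough constant, then $v\in\mathcal A$ and $R(v)^2\le\eta^2(|w|^2+\Delta)$. Changing variables and using (6),
$$I_\eta\ge\tfrac12e^{-\Delta m/2}\det M\ge\tfrac12e^{-3\Delta m}.$$
This contradicts $I_\eta\le e^{-4\Delta m}$. So we may take $\varepsilon_1=\eta^2$. ∎

If $\chi>1$, take $\delta<\chi-1$ and decrease $\Delta$ if necessary. Then, w.o.p.,
$$R(u)\le\varepsilon_1\quad\Longrightarrow\quad\chi(u)\ge1+\Delta. \tag{7}$$

### B.2. The progress made by one query

**Lemma B.2.** *Let $\mu$ lie in a compact subset of $(0,\infty)$. Let $\Gamma$ be the graph of $\sqrt\mu f$, with unit normal $\mathbf n(y)$ at abscissa $y$. There is a bounded Lipschitz function $\mathcal D\le\operatorname{dist}(\cdot,\Gamma)^2$ on $\mathbb R^2$ such that, for every $P=(y,y')$ and every Gaussian vector $\zeta\sim\mathcal N(0,\Sigma)$,*
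$$\mathbb E\,\mathcal D(P+\zeta)\ge\mathbf n(y)^\top\Sigma\,\mathbf n(y)-C(\operatorname{tr}\Sigma)^2.$$

*Proof.* Since $f$ has bounded derivatives, the squared distance to $\Gamma$ is smooth in a tubular neighborhood of uniform width. Compose it with a smooth nondecreasing function that is at most the identity, equals the identity near $0$, and is constant beyond a small threshold. The result $\mathcal D$ has bounded derivatives up to order four.

Put $P_0=(y,\sqrt\mu f(y))$ and $e=\min(\|P-P_0\|,1)$. Because $\Gamma$ is a Lipschitz graph, $\mathcal D(P)\ge ce^2$. Also $\nabla^2\mathcal D(P_0)=2\mathbf n\mathbf n^\top$, so $\|\nabla^2\mathcal D(P)-2\mathbf n\mathbf n^\top\|\le Ce$. Odd Gaussian moments vanish, and Taylor expansion at $P$ gives
$$\mathbb E\,\mathcal D(P+\zeta)\ge ce^2+\mathbf n^\top\Sigma\mathbf n-Ce\operatorname{tr}\Sigma-C(\operatorname{tr}\Sigma)^2.$$
Minimizing over $e$ proves the claim. ∎

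**Proposition B.3.** *Fix $n$ and $\varepsilon\in(0,1)$. For every $n$-query solver, the following hold w.o.p. on the event $R(u)\le\varepsilon$, for all $j\le n$.*

1. *Let $\theta\in(0,1]$ and $\Delta>0$. There is $C$, independent of $n$ and $\varepsilon$, such that $\chi(u)\ge\theta+\Delta$ implies*
$$\iota_{j+1}^2\ge\theta\iota_j^2-C(\iota_j^4+\varepsilon\iota_j+\varepsilon^2). \tag{8}$$
2. *Let $\iota_*>0$. There is $\iota_{**}>0$, independent of $n$ and $\varepsilon$, such that $\varepsilon\le\iota_{**}$ and $\iota_j\ge\iota_*$ imply $\iota_{j+1}\ge\iota_{**}$.*

*Proof.* **Reduction to finitely many cases.** Condition on $\mathcal H_j$. By Lemma A.1,
$$b+Wf(u)=\hat u+\widetilde W\Pi_j^\perp f(u),\qquad \hat u=b+W\Pi_jf(u)+Q_j(W-\widetilde W)\Pi_j^\perp f(u).$$
W.o.p., $\hat u$ and $\Pi_{j+1}f(u)$ lie in bounded subsets of the $\mathcal H_j$-measurable spaces $b+WV_j+\operatorname{range}Q_j$ and $V_{j+1}$. Both spaces have dimension at most $n+1$.

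Replace these two vectors by nearest points $\bar u,\bar x$ of $\varepsilon$-nets. Round $\iota_j,\iota_{j+1}$ up to multiples $\iota\ge\iota'$ of $\varepsilon$. The number of possible quadruples $(\bar u,\bar x,\iota,\iota')$ is bounded independently of $m$. The output $u$ belongs to the compact set
$$\mathcal S=\big\{v:\ |v-\bar u|\le3\iota+2\varepsilon,\ \ \iota-\varepsilon\le|\Pi_j^\perp f(v)|\le\iota,\ \ |f(v)-\bar x|\le\iota'+\varepsilon\big\}$$
and satisfies $|u-\bar u-\widetilde W\Pi_j^\perp f(u)|\le2\varepsilon$.

Fix a quadruple. By Lemma A.2, the probability that such a point exists is at most twice the probability that some $v\in\mathcal S$ satisfies
$$\big|v-\bar u-|\Pi_j^\perp f(v)|\,g\big|\le\langle h,\Pi_j^\perp f(v)\rangle+2\varepsilon.$$
W.o.p. we have $|g|\le2$, $|h|^2\le1+\varepsilon^2$ and $|\Pi_{j+1}h|\le\varepsilon$. The vectors $\Pi_j^\perp f(v)$ and $f(v)-\bar x$ differ by a bounded vector in $V_{j+1}$. Therefore
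$$|v-\bar u-\iota g|\le\kappa+C\varepsilon,\qquad\kappa:=\langle h,f(v)-\bar x\rangle,\qquad|\kappa|\le2(\iota'+\varepsilon). \tag{9}$$

It suffices to show that, w.o.p. in $(g,h)$, the existence of such a $v$ forces the claimed inequalities on the quadruple. A union bound then excludes every quadruple that violates them.

**Part 1.** If $\iota+\varepsilon$ exceeds a fixed small constant, (8) is trivial for large $C$. Otherwise $\chi(u)\ge\theta+\Delta$ gives $\chi(\bar u)\ge\theta+\Delta/2$. We can then choose $\mu\in[\Delta/(2L^4),1/\theta]$, depending only on $\bar u$, such that
$$\frac1m\sum_i\frac{f'(\bar u_i)^2}{1+\mu f'(\bar u_i)^2}=\theta.$$
The two squared coordinates of $\mathbf n(\bar u_i)$ now have averages $\mu\theta$ and $1-\mu\theta$. Consider
$$\Xi=\frac1m\sum_i\mathcal D\Big(\bar u_i+\iota g_i,\ \sqrt\mu\,\bar x_i+\frac{\kappa h_i}{\sqrt\mu}\Big).$$
Apply Lemma B.2 and Hoeffding's inequality on a finite grid of values of $\kappa$. W.o.p., uniformly over the range of $\kappa$ in (9),
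$$\Xi\ge\mu\theta\iota^2+(1-\mu\theta)\frac{\kappa^2}\mu-C(\iota+\varepsilon)^4-\varepsilon^2.$$
On the other hand, each point $(v_i,\sqrt\mu f(v_i))$ lies on $\Gamma$. Hence (9) gives
$$\Xi\le|v-\bar u-\iota g|^2+\Big|\sqrt\mu\,(f(v)-\bar x)-\frac{\kappa h}{\sqrt\mu}\Big|^2\le(\kappa+C\varepsilon)^2+\mu(\iota'+\varepsilon)^2-2\kappa^2+(1+\varepsilon^2)\frac{\kappa^2}\mu.$$
Comparing the two bounds,
$$\mu\iota'^2\ge\mu\theta\iota^2+(1-\theta)\kappa^2-C(\iota^4+\varepsilon\iota+\varepsilon^2).$$
Dropping the nonnegative term $(1-\theta)\kappa^2$ and undoing the rounding proves (8).

**Part 2.** By (9), $|f(\bar u+\iota g)-\bar x|\le C(\iota'+\varepsilon)$. Clipping the entries of $\bar x$ to $[-L,L]$ can only decrease the left side. Hoeffding's inequality then shows that its square is w.o.p. at least
$$\frac1m\sum_i\operatorname{Var}f(\bar u_i+\iota\xi)-\varepsilon^2.$$
Since $|\bar u|\le C$, at least half of the $\bar u_i$ lie in a fixed interval. Since $f$ is nonconstant, the average variance is at least a positive constant when $\iota_*\le\iota\le L+1$. This proves the claim. ∎

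### B.3. Counting the steps

Fix a small $\iota_*<c_*$, let $\varepsilon$ be small, and suppose $R(u)\le\varepsilon$. By (4) and Proposition B.3(2), the first $\iota_j$ below $\iota_*$ is at least $\iota_{**}$.

If $\chi>1$, then (7) allows $\theta=1$ in (8). Whenever $\varepsilon^{1/3}\le\iota_j\le\iota_*$, we get $\iota_{j+1}^2\ge\iota_j^2(1-3C\iota_j^2)$, and so
$$\iota_{j+1}^{-2}\le\iota_j^{-2}+6C.$$
Because $\iota_{n+1}=0$, we must have $\iota_{**}^{-2}+6C(n+1)\ge\varepsilon^{-2/3}$. This is the lower bound of Theorem 3.3.

If $\chi<1$, fix $0<\delta<\chi/3$. Proposition B.1 gives $\chi(u)\ge\chi-\delta$, so (8) holds with $\theta=\chi-2\delta$. For small enough $\iota_*$, we get $\iota_{j+1}^2\ge(\chi-3\delta)\iota_j^2$ whenever $\varepsilon/\iota_*\le\iota_j\le\iota_*$. Hence
$$n\ge\frac{2\log(1/\varepsilon)}{\log(1/(\chi-3\delta))}-C_\delta.$$
Letting $\varepsilon\to0$ and then $\delta\to0$ gives the lower bound of Theorem 3.1. ∎

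## C. Proof of the Lower Bounds in Theorem 3.2

We may assume that a forward solver's queries $v_1,\dots,v_{n+1}$ are orthonormal for $\langle\cdot,\cdot\rangle$, replacing any redundant query by a new direction.

**Proposition C.1.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. Consider a forward solver with $n\le c_\delta m$ queries, and put $\tau^2=s^2+|f(u)|^2$. Then w.o.p., for all $j\le n$,*
$$\big|\,\|f(\tau\xi)\|_2-|f(u)|\,\big|\le LR(u)+\delta,\qquad\iota_{j+1}\ge\mathcal V_\tau(\iota_j^2)^{1/2}-LR(u)-\delta. \tag{10}$$

*Proof.* By Lemma A.1, the answers $g_i=Wv_i$ are independent standard Gaussian vectors, and $(g_i)_{i>j}$ is independent of $\mathcal H_j$. Fix a deterministic $\lambda\in\mathbb R^{n+1}$ with $\|\lambda\|\le L$, and put
$$y=b+\sum_i\lambda_ig_i,\qquad\hat y=b+\sum_{i\le j}\lambda_ig_i,\qquad\hat x=\sum_{i\le j+1}\lambda_iv_i,\qquad r=\sum_{i>j}\lambda_i^2.$$
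Let $\tau_\lambda^2=s^2+\|\lambda\|^2$. Both $\hat y$ and $\hat x$ are $\mathcal H_j$-measurable.

Clip $\hat x$ as before. Apply Hoeffding's inequality first conditionally on $\mathcal H_j$, and then to the independent coordinates of $\hat y$. For any fixed $\delta'>0$, w.o.p.,
$$|f(y)-\hat x|^2\ge\frac1m\sum_l\operatorname{Var}f(\hat y_l+\sqrt r\,\xi)-\delta'\ge\mathcal V_{\tau_\lambda}(r)-2\delta'.$$
Likewise, $|f(y)|^2$ is within $\delta'$ of $\mathbb Ef(\tau_\lambda\xi)^2$.

The vectors $y$ and $\hat x$ are $3$-Lipschitz in $\lambda$. For small $c_\delta$, a net of size $e^{O(n)}$ makes both estimates uniform in $\lambda$ and $j$, with arbitrarily small additional error. Now take $\lambda_i=\langle f(u),v_i\rangle$. Then $|y-u|=R(u)$, $r=\iota_j^2$ and $|f(u)-\hat x|=\iota_{j+1}$, which gives (10). ∎

By Assumption 2.4, the first inequality in (10) yields $|\tau-\tau_*|\le C(R(u)+\delta)$.

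Suppose $\chi>1$. By (5), there is $\iota_*<\min(c_*,s)$ with $\mathcal V_{\tau_*}(\iota_*^2)>\iota_*^2$. If $R(u)$ and $\delta$ are below a small constant, then (10) and monotonicity show that $\iota_j\ge\iota_*$ implies $\iota_{j+1}\ge\iota_*$. Together with (4), this contradicts $\iota_{n+1}=0$ and proves part 2.

Suppose $\chi=1$ and $R(u)\le\varepsilon$, and take $\delta=\varepsilon$. Then $\chi_\tau\ge1-C\varepsilon$. So (5) and (10) give both conclusions of Proposition B.3 with $\theta=1$. The count in Appendix B.3 yields $n\ge c\,\varepsilon^{-2/3}$. ∎

## D. Proof of the Upper Bounds

### D.1. Fixed-point iteration

Consider the iteration of Theorem 3.1. By Lemma A.1 and induction, the empirical law of any fixed number of iterates converges, with second moments, to that of a centered Gaussian sequence $(U_j)$. Here $U_0$ is independent of the other terms, and
$$\mathbb EU_{i+1}U_{j+1}=s^2+\mathbb Ef(U_i)f(U_j).$$
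All variances equal $\tau_*^2$. Consequently $R(u_j)^2=|u_{j+1}-u_j|^2\to2r_j$, where $r_0=\tau_*^2$ and $r_{j+1}=\mathcal V_{\tau_*}(r_j)$.

By (5), $r_j\le\chi^j\tau_*^2$, which completes the proof of Theorem 3.1. At $\chi=1$, (5) gives $r_j=\Theta(1/j)$, and hence the cost $\Theta(\varepsilon^{-2})$ stated after Theorem 3.2.

### D.2. From scalar martingales to solvers

From now on, $b\sim\mathcal N(0,s^2)$ is a scalar and vectors in $\mathbb R^m$ are bold. A *plan* consists of the following objects on a standard filtered probability space with time interval $[0,T]$:

- an $\mathcal F_0$-measurable $b$ and a planar Brownian motion $(G,H)$;
- continuous square-integrable martingales $X$ and $Z$, with $Z_0=0$;
- a bounded deterministic function $a$ with $\int_0^Ta^2=\mathbb EX_T^2$.

We require $\mathbb EX_t^2$, $\mathbb EZ_t^2$ and $\mathbb EX_tH_t$ to be Lipschitz in $t$, and denote their derivatives by $v_X$, $v_Z$ and $k$. By the Cauchy–Schwarz inequality, $k^2\le v_X$. The *surpluses* of the plan are
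$$\mathcal E_X(t)=\int_t^T(a^2-v_X),\qquad\mathcal E_Z(t)=\int_t^T(k^2-v_Z).$$

**Lemma D.1.** *Take a plan, a square-integrable variable $Y$, and times $0=t_0<\dots<t_n\le T$ such that*
$$\int_{t_{j-1}}^Tv_X\le\int_{t_j}^Ta^2,\qquad\int_{t_{j-1}}^Tv_Z\le\int_{t_j}^Tk^2\qquad(1\le j\le n). \tag{11}$$
*Put $e^2=\int_{t_n}^T(a^2+k^2)$. Some solver with at most $2n$ queries outputs a vector $\mathbf u$ whose coordinates are independent copies of $Y$, and*
$$R(\mathbf u)\le\Big\|Y-b-\int_0^Ta\,dG-Z_T\Big\|_2+3\|f(Y)-X_T\|_2+6e+o_{\mathbb P}(1).$$
*If $Z\equiv0$, it is a forward solver.*

*Proof.* **Scalar variables.** Put $X^{(1)}=X_0$ and $Z^{(1)}=0$. For $2\le j\le n$, let $X^{(j)}$ and $Z^{(j)}$ be the increments of $X$ and $Z$ over $[t_{j-2},t_{j-1}]$. Let $\alpha_j,\beta_j\le T$ be the largest solutions of
$$\int_{\alpha_j}^Ta^2=\int_{t_{j-1}}^Tv_X,\qquad\int_{\beta_j}^Tk^2=\int_{t_{j-1}}^Tv_Z.$$
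Both sequences are nondecreasing, and $\alpha_j,\beta_j\ge t_j$ by (11). With $\alpha_0=0$ and $\beta_0=\beta_1$, define
$$G^{(j)}=\int_{\alpha_{j-1}}^{\alpha_j}a\,dG,\qquad H^{(j)}=\int_{\beta_{j-1}}^{\beta_j}k\,dH.$$

These are independent Gaussians with $\|G^{(j)}\|_2=\|X^{(j)}\|_2$ and $\|H^{(j)}\|_2=\|Z^{(j)}\|_2$. They use increments after time $t_{j-1}$ that no earlier integral uses. The pair is therefore independent of the $\sigma$-field generated by $\mathcal F_{t_{j-1}}$ and the earlier pairs, and $X^{(j)},Z^{(j)}$ are measurable for that $\sigma$-field. By the definition of $k$,
$$\mathbb E[H^{(j)}X_T]=\int_{\beta_{j-1}}^{\beta_j}k^2=\|Z^{(j)}\|_2^2. \tag{12}$$

**The solver.** We generate $m$ independent copies of these variables, one per coordinate, starting from the given vector $\mathbf b$. Round $j$ has three steps, and variables that vanish almost surely are skipped.

1. In each coordinate, sample $(X^{(j)},Z^{(j)})$ from its conditional law given the variables generated so far.
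2. Orthogonalize $\mathbf X^{(j)}$ against the earlier forward queries and normalize it to $\mathbf v$. Query $W\mathbf v$, and set $\mathbf G^{(j)}=\|X^{(j)}\|_2\,(Q^\perp W\mathbf v+Q\mathbf g)$.
3. Orthogonalize $\mathbf Z^{(j)}$ against the earlier backward queries and normalize it to $\mathbf w$. Query $W^\top\mathbf w$, and set $\mathbf H^{(j)}=\|Z^{(j)}\|_2\,(\Pi^\perp W^\top\mathbf w+\Pi\mathbf h)$.

Here $\Pi,Q$ are the current query projections and $\mathbf g,\mathbf h$ are fresh standard Gaussian vectors. By Lemma A.1, $\mathbf G^{(j)}$ and $\mathbf H^{(j)}$ are exactly Gaussian and independent of the past. Thus the coordinates are independent and have exactly the scalar joint law. After round $n$, sample $Y$ conditionally in each coordinate to obtain $\mathbf u$.

**The residual.** Martingale increments are orthogonal. By the law of large numbers, the orthogonalizations therefore change the vectors by $o_{\mathbb P}(1)$. Also $|Q\mathbf g|=o_{\mathbb P}(1)$. If $\mathbf w$ is the backward query of round $i<j$ and $\mathbf v$ is the forward query of round $j$, then $\langle\mathbf w,W\mathbf v\rangle=\langle\mathbf H^{(i)},\mathbf v\rangle/\|Z^{(i)}\|_2$. Hence
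$$W\mathbf X^{(j)}=\mathbf G^{(j)}+\sum_{i\le n}\frac{\mathbb E[H^{(i)}X^{(j)}]}{\|Z^{(i)}\|_2^2}\,\mathbf Z^{(i)}+o_{\mathbb P}(1),$$
where the terms with $i\ge j$ vanish.

Sum over $j$ and use (12). Up to $o_{\mathbb P}(1)$, the vector $W\mathbf X_{t_{n-1}}$ consists of copies of
$$\int_0^{\alpha_n}a\,dG+Z_{t_{n-1}}-\sum_i\frac{\mathbb E[H^{(i)}(X_T-X_{t_{n-1}})]}{\|Z^{(i)}\|_2^2}\,Z^{(i)}.$$
By Bessel's inequality, the last sum has norm at most $\|X_T-X_{t_{n-1}}\|_2\le e$. The first two terms are each within $e$ of their values at time $T$. Finally,
$$|W(f(\mathbf u)-\mathbf X_{t_{n-1}})|\le3\|f(Y)-X_T\|_2+3e+o_{\mathbb P}(1).$$
The triangle inequality completes the proof. ∎

**Lemma D.2.** *Suppose a plan satisfies $X_T=f(b+\int_0^Ta\,dG+Z_T)$, that $v_X,v_Z\ge c$ near $T$, and that*
$$\mathcal E_X(t),\ \mathcal E_Z(t)\ge c\,(T-t)^2\qquad(0\le t\le T). \tag{13}$$
*Then $N(\varepsilon)\le C\varepsilon^{-2/3}$. If $Z\equiv0$, the conditions on $v_Z$ and $\mathcal E_Z$ may be dropped, and $N^\to(\varepsilon)\le C\varepsilon^{-2/3}$.*

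*Proof.* We use the tolerance $\varepsilon$ to damp the last increments. Write $r=T-t$ and $\rho=\varepsilon^{2/3}$, and define
$$\gamma(t)=\rho^{5/4}\max(r,\rho^3)^{-1/4}\,\mathbf 1_{\{r\le\rho\}}.$$
Then $\gamma\le\sqrt\rho$, $\int\gamma\le2\rho^2$ and $\int\gamma^2\le2\rho^3$. For a large constant $M$, put
$$\widetilde X_t=\lambda X_0+\int_0^t(1-\gamma)\,dX,\qquad\widetilde Z_t=\int_0^t(1-M\gamma)\,dZ,$$
where $\lambda\ge1$ is chosen so that $\mathbb E\widetilde X_T^2=\mathbb EX_T^2$. Since $\mathbb EX_0^2=\mathcal E_X(0)>0$, we have $\lambda=1+O(\rho^2)$.

This gives a new plan with $\tilde k=(1-\gamma)k$. Its terminal values differ from the old ones by $O(\rho^{3/2})=O(\varepsilon)$ in $L^2$. For small $\varepsilon$, its surpluses exceed the old ones by at least $\int_t^T\gamma v_X$ and $\int_t^T\gamma(Mv_Z-2k^2)$, respectively. For large $M$, both new surpluses are therefore at least $c(r^2+\int_t^T\gamma)$.

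Since $a$ and $k$ are bounded, (11) holds for the new plan if $r_j=T-t_j$ follows
$$r_{j+1}=\begin{cases}r_j-c'r_j^2,&r_j>\rho,\\ r_j-c'\rho^{5/4}r_j^{3/4},&\rho^3<r_j\le\rho,\end{cases}$$
for a small constant $c'$. In the first range, $1/r_j$ increases by at least $c'$ per step. In the second, $r_j^{1/4}$ decreases by at least $c'\rho^{5/4}/4$ per step. Thus $r_n\le\rho^3=\varepsilon^2$ for some $n\le C/\rho$.

Apply Lemma D.1 to the new plan with $Y=b+\int_0^Ta\,dG+Z_T$. The residual is at most $C\varepsilon+o_{\mathbb P}(1)$, and rescaling $\varepsilon$ finishes the proof. ∎

### D.3. The case $\chi=1$

Take $T=\tau_*^2-s^2$, $a=1$, $Z=0$ and $X_t=\mathbb E[f(b+G_T)\mid\mathcal F_t]$. Then $\mathbb EX_T^2=T$ and $v_X(t)=\mathcal V_{\tau_*}'(T-t)$, which tends to $1$ as $t\to T$. By (5), $\mathcal E_X(t)\ge c(T-t)^2$. Lemma D.2 completes the proof of Theorem 3.2. ∎

### D.4. The case $\chi>1$

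We construct a plan that satisfies the hypotheses of Lemma D.2.

**Parameters.** Put $T_+=L^2+1$. There is $T_-\in(0,1/2)$ such that every continuous martingale $Y$ with $Y_0=b$ and total quadratic variation at most $2T_+$ satisfies
$$\mathbb Ef(Y_T)^2\ge2T_-,\qquad\mathbb Ef''(Y_T)^2\ge2T_-. \tag{14}$$
To see this, write $Y-b$ as a time change of a Brownian motion independent of $b$. Given an interval, with positive probability $b$ lies in its middle third and the Brownian motion moves by less than a third of its length up to time $2T_+$. Neither $f$ nor $f''$ vanishes identically, so (14) follows.

Fix $\vartheta\in(0,1]$, a small $r_0<T_-$ and an integer $K$, all to be chosen later. Until they are chosen, constants do not depend on them. The unknowns are
$$(T,\mu_0,\dots,\mu_K)\in[T_-,T_+]\times[0,1]^{K+1}.$$

Split the *main stage* $[0,T-r_0]$ into equal intervals $I_1,\dots,I_K$, and call $[T-r_0,T]$ the *final stage*. Write $\mu=\mu_i$ on $I_i$ and $\mu=\mu_0$ on the final stage. Let $\Phi$ solve (3) with $\mu_0$. On the main stage, use Lemma A.3 backward in time to solve
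$$\partial_t\Psi+\frac{\Psi_{yy}}{2(1+\mu\Psi_y^2)}=0,\qquad\Psi(T-r_0,\cdot)=\Phi(r_0,\cdot).$$

**The process.** Let $w,w'$ be independent Brownian motions, independent of $b$. We define processes $Y$ and $U$, with $U=0$ on the main stage. Write $r=T-t$ and $S=r(1+U)$, and set
$$(X,q)=\begin{cases}(\Psi,\Psi_y)(t,Y)&\text{on the main stage},\\(\Phi,\Phi_y)(S,Y)&\text{on the final stage},\end{cases}\qquad\sigma=\frac1{\sqrt{1+\mu q^2}},\qquad\Lambda=\sqrt{1+2U}.$$
Let $Y_0=b$ and $dY=\Lambda\sigma\,dw$.

Choose a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and is supported in $(-1/4,1/4)$. On the final stage, let
$$dU=-\frac Ur\,dt+\vartheta\,\omega(U)\Phi_S\,dw'-\frac r2\,\vartheta^2\omega(U)^2\Phi_S\Phi_{SS}\,dt. \tag{15}$$
The cutoff and the inward drift keep $|U|\le1/4$. The coefficients are Lipschitz in $(Y,U)$ on every compact subinterval of $[0,T)$, so the system has a unique solution. The martingale $Y$ has bounded volatility and extends to time $T$, where $S=0$. Hence $X_T=f(Y_T)$.

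We have $dS=-\Lambda^2dt+r\vartheta\omega\Phi_S\,dw'-\frac12r^2\vartheta^2\omega^2\Phi_S\Phi_{SS}\,dt$. In Itô's formula for $X$, the first drift term cancels against the $\Phi_{yy}$ term by (3). The last drift term cancels against the $\Phi_{SS}$ term. Thus $X$ is a martingale, with
$$dX=\Lambda\sigma q\,dw+\nu\,dw',$$
where $\nu=r\vartheta\,\omega(U)\Phi_S^2$ on the final stage and $\nu=0$ before it.

Equation (15) also gives $d(U/r)=O(\vartheta/r)\,dw'+O(\vartheta^2)\,dt$. Consequently,
$$\mathbb EU^2\le C\vartheta^2r. \tag{16}$$

Define
$$dG=\sigma\,dw-\sqrt\mu\,\sigma q\,dw',\qquad dH=\sqrt\mu\,\sigma q\,dw+\sigma\,dw'.$$
Since $\sigma^2(1+\mu q^2)=1$, the pair $(G,H)$ is a planar Brownian motion. Set $a=1$ on the main stage and $a=(v_X+\vartheta^2r)^{1/2}$ on the final stage. Put $Z_t=Y_t-b-\int_0^ta\,dG$. Direct calculation gives
$$\begin{aligned}v_X&=\mathbb E[\Lambda^2\sigma^2q^2]+\mathbb E\nu^2,\\ k&=\sqrt\mu\,\mathbb E[\Lambda\sigma^2q^2]+\mathbb E[\sigma\nu],\\ v_Z&=\mathbb E[\Lambda^2\sigma^2]-2a\,\mathbb E[\Lambda\sigma^2]+a^2.\end{aligned} \tag{17}$$
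These three functions, and $a$, are bounded by a constant $C$.

**Choosing the unknowns.** For $i\ge1$, let $\psi_i$ be the time average of $\mathbb E[\sigma^2q^2]$ over $I_i$. Let $\psi_0$ be the value of $\mathbb E[\sigma^2q^2]$ at time $T$. Consider the map
$$T\mapsto\mathbb Ef(Y_T)^2-\int_{T-r_0}^T(a^2-1),\qquad\mu_i\mapsto\min\{1,\max\{0,\mu_i+\psi_i-1\}\}.$$
For small $r_0$, (14) shows that it sends the parameter box into itself.

The map is continuous. On compact subintervals of $[0,T)$, this follows from Lemma A.3 and the stability of stochastic differential equations with Lipschitz coefficients. The remaining time contributes a uniformly small error, because $a$ and the volatility of $Y$ are bounded.

Brouwer's theorem gives a fixed point. There $\int_0^Ta^2=\mathbb EX_T^2$, so we have a plan. Since $\mu_i=1$ would force $\psi_i<1$, the fixed point also satisfies
$$\psi_i\le1,\qquad\psi_i=1\ \text{ whenever }\ \mu_i>0. \tag{18}$$

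**The main stage.** Here (17) reduces to $v_X=\mathbb E[\sigma^2q^2]$, $v_Z=\mu v_X$ and $k=\sqrt\mu\,v_X$. By (18) and Jensen's inequality,
$$\int_{I_i}(a^2-v_X)\ge0,\qquad\int_{I_i}(k^2-v_Z)=\mu_i\int_{I_i}(v_X^2-v_X)\ge0.$$
A partial interval contributes at least $-C/K$. For $t\le T-r_0$, both surpluses therefore satisfy
$$\mathcal E(t)\ge\mathcal E(T-r_0)-C/K. \tag{19}$$

**The parameter $\mu_0$ is bounded below.** Fix a small $\delta\in(0,1/2)$. By (19) and boundedness, both surpluses are everywhere at least $-\delta^2/2$ once $r_0$ and $1/K$ are small. We modify the plan in two ways.

- Stop $X$ at the first time at which $\int_t^Tv_X\le\delta^2$. Restore $\mathbb EX_T^2$ by adding an independent centered Gaussian at time $0$.
- Stop $Z$ at the first time at which $\int_t^Tv_Z\le\delta$.

Since $k^2\le v_X$, stopping $X$ lowers each integral $\int_t^Tk^2$ by at most $\delta^2$. Thus, before each martingale is stopped, its new surplus is at least $\delta^2/2$. After it is stopped, its remaining variance is zero. Every sufficiently fine partition of $[0,T]$ therefore satisfies (11).

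Apply Lemma D.1 to the modified plan and the variable $Y_T$. It produces $\mathbf u$ with $R(\mathbf u)\le C\sqrt\delta+o_{\mathbb P}(1)$ and $\chi(\mathbf u)\to\mathbb Ef'(Y_T)^2$. Choose $\delta$ with $C\sqrt\delta<\varepsilon_1$. Then (7) gives $\mathbb Ef'(Y_T)^2\ge1+\Delta$.

We now return to the unmodified plan. Since $1\ge\psi_0\ge\mathbb Ef'(Y_T)^2-\mu_0L^4$, it follows from (18) that
$$\mu_0\ge\Delta/L^4,\qquad\psi_0=1. \tag{20}$$

**The final stage.** The process $(S,Y)$ has bounded drift and volatility. By Itô's formula, the expectation of a function of $(S,Y)$ with bounded derivatives differs from its terminal value by $O(r)$. In particular, $\mathbb E[\sigma^2q^2]=1+O(r)$ by (20). Combining this with (16) and (17),
$$a^2-\mathbb E[\Lambda^2\sigma^2q^2]\le C\vartheta^2r,\qquad|a-1|\le C(r+\vartheta\sqrt r),\qquad\mathbb E(\Lambda-a)^2\le C(r^2+\vartheta^2r). \tag{21}$$

At time $T$ we have $\Phi_S=\sigma^2f''(Y_T)/2$. Also $\mathbb P(\omega(U)\ne1)\le Cr$ by (16). For small $r_0$, (14) therefore yields
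$$\mathbb E[\sigma\nu]=r\vartheta\,\mathbb E[\sigma\,\omega(U)\Phi_S^2]\ge c\,\vartheta r. \tag{22}$$

Now substitute $k^2\ge2a\sqrt{\mu_0}\,k-\mu_0a^2$ and $\sigma^2(1+\mu_0q^2)=1$ into (17). This gives
$$v_Z-k^2\le\mathbb E(\Lambda-a)^2+\mu_0\big(a^2-\mathbb E[\Lambda^2\sigma^2q^2]\big)-2a\sqrt{\mu_0}\,\mathbb E[\sigma\nu].$$
By (20)–(22), the right side is at most
$$C(\vartheta^2r+r^2)-c\,\vartheta r.$$

The gain from curvature is linear in $\vartheta$, while its cost is quadratic. Choose $\vartheta$ small and then $r_0$ small. Throughout the final stage we then have
$$k^2-v_Z\ge c\,\vartheta r/2,\qquad a^2-v_X=\vartheta^2r.$$
Integration proves (13) on the final stage.

Finally, choose $K$ so large that the loss in (19) is less than half of each surplus at time $T-r_0$. Then (13) holds on all of $[0,T]$, with a smaller constant. As $t\to T$, (17) and (21) give $v_X\to1$ and $v_Z\to\mu_0>0$.

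Lemma D.2 now gives $N(\varepsilon)\le C\varepsilon^{-2/3}$, which completes the proof of Theorem 3.3. ∎
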